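# On Deep Variational Bayesian PCA: One Gaussian Inner Layer Prunes Everything below the Noise Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian PCA (VB-PCA) discards weak components, but under a wide prior it keeps many that are pure noise. The known remedy is empirical VB (EVB), whose theory rests on an analytic solution of the two-factor model. We show that depth gives the same protection against noise, even when no analytic solution is available.

We consider a fully observed $L\times M$ matrix with noise variance $\sigma^2$. Between the two Gaussian factors of VB-PCA we insert one matrix-normal layer, followed by an *arbitrary* random matrix. The two outer factors have unrestricted posteriors, independent of each other and of the inner part.

We prove that every stationary solution prunes all singular values below the Marchenko–Pastur edge $\sigma(\sqrt L+\sqrt M)$, and that every global solution prunes all those below the larger EVB threshold. Neither bound depends on the depth, the widths, the prior covariances, or the prior of the arbitrary part. The first bound is sharp, and the second is asymptotically sharp. For a signal of sublinear rank in Gaussian noise, with $L$ and $M$ growing proportionally, the probability that any global solution overestimates the rank tends to zero, even when $\sigma^2$ is learned.

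## 1. Introduction

Probabilistic PCA (Tipping & Bishop, 1999) models a data matrix as a product of two factors plus noise. Its variational Bayesian (VB) treatment (Bishop, 1999) sets some components exactly to zero, which is called *automatic dimensionality selection* (ADS).

Nakajima et al. (2011) asked which ingredients are responsible for ADS. They found that integrating out one factor already creates a threshold. Under a flat prior, however, the partially Bayesian and VB thresholds both equal $\sigma\sqrt{\max(L,M)}$, which lies inside the noise spectrum. For a large square matrix of pure noise, about 39% of the components survive.

A threshold above the noise was obtained by learning one prior variance per component. This method, EVB-PCA, was solved analytically, and its global solution was shown to recover the true dimensionality under explicit conditions (Nakajima et al., 2013; 2015).

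It is therefore natural to ask what makes VB reject *noise*, and whether this property survives outside the solvable model. We show that a single additional Gaussian layer is sufficient, whatever is placed between that layer and the loading matrix. For the fully observed models and posterior families of Section 2, we first prove two facts about stationary solutions, which include all fixed points of the usual iterative algorithm:

- Every stationary solution is a reweighted singular value decomposition (SVD) of the data. It keeps no singular value below $\sigma(\sqrt L+\sqrt M)$, and this constant cannot be improved (Theorem 1 and Proposition 2).
- If the data spectrum is close to the Marchenko–Pastur law, no stationary solution with learned $\sigma^2$ substantially underestimates the noise (Theorem 2).

We then prove two facts about global solutions:

- Every global solution prunes all singular values below the EVB threshold (Theorem 3). This gives a guarantee against overestimating the rank that holds simultaneously for all models in the class (Corollary 1).
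- A Gaussian network with at least three factors, fixed priors, and fixed hidden widths no smaller than the true rank recovers that rank above the EVB threshold, and fails below it, in the proportional limit (Theorem 4).

The first three theorems are deterministic. They therefore remain valid if the architecture and hyperparameters are chosen after seeing the data.

Section 2 sets up the model. Sections 3 and 4 treat stationary and global solutions. Section 5 discusses earlier work and the limits of the results, and Section 6 concludes.

## 2. Formulation

### 2.1. Deep Probabilistic PCA

For $Y\in\mathbb R^{L\times M}$, consider the likelihood

$$
p(Y|A,B,W,\theta)\propto\exp\Big(-\frac{1}{2\sigma^2}\|Y-BKA^\top\|_{\rm Fro}^2\Big),\qquad K=G(\theta)W, \tag{1}
$$

where $A\in\mathbb R^{M\times H_1}$, $W\in\mathbb R^{H_2\times H_1}$, $G(\theta)\in\mathbb R^{H_3\times H_2}$ and $B\in\mathbb R^{L\times H_3}$. The widths are arbitrary. The parameters have independent priors, with

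$$
\phi_A\propto e^{-\frac12{\rm tr}(AC_A^{-1}A^\top)},\qquad
\phi_B\propto e^{-\frac12{\rm tr}(BC_B^{-1}B^\top)},\qquad
\phi_W\propto e^{-\frac12{\rm tr}(W^\top PWQ)}. \tag{2}
$$

Here $C_A,C_B,P,Q$ are any positive definite matrices. The measurable map $G$ and the prior of $\theta$ are arbitrary.

Taking $G=I$ gives a three-factor model. Taking $G$ to be a product of Gaussian matrices gives a deep linear network. The matrix $G$ may also contain residual connections, shared weights, random masks, or sparse or heavy-tailed factors.

### 2.2. Approximate Bayesian Inference

We use trial distributions $r=r_A(A)\,r_B(B)\,r_I(W,\theta)$ and write $\langle\cdot\rangle$ for expectation under $r$. The free energy $F$ is given by

$$
2F=LM\log(2\pi\sigma^2)+\frac{\langle\|Y-BKA^\top\|_{\rm Fro}^2\rangle}{\sigma^2}+2{\rm KL}_A+2{\rm KL}_B+2{\rm KL}_I. \tag{3}
$$

Each KL term is the divergence of a factor of $r$ from its prior. For point-estimated inner parameters, the infinite entropy constant is dropped.

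The factors $r_A$ and $r_B$ are unrestricted. The inner factor ranges over a family $\mathcal R$ whose members have finite ${\rm KL}_I$ and finite second moments of $W$ and $K$. Let $\widehat W(\theta)$ be the conditional mean of $W$ given $\theta$. We make one assumption on $\mathcal R$:

**(C)** If $r_I\in\mathcal R$ and $T\in\mathbb R^{H_1\times H_1}$, then the law of $(W-\widehat W(\theta)+\widehat W(\theta)T,\ \theta)$ is in $\mathcal R$.

This operation is a translation given $\theta$, so it preserves entropy. Condition (C) holds for the unrestricted family. It also holds whenever $W$ is independent of $\theta$ and its family is closed under translation. Thus layer-wise independence, entry-wise independence and point estimation are all allowed in the inner part.

Given the other factors, the optimal $r_A$ is Gaussian, with mean $\widehat A$ and independent rows of common covariance $\Sigma_A$. The same holds for $r_B$. Put

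$$
\widehat K=\langle K\rangle,\qquad \widehat U=\widehat B\widehat K\widehat A^\top,\qquad
S=\widehat A^\top\widehat A+M\Sigma_A,\qquad R=\widehat B^\top\widehat B+L\Sigma_B.
$$

The selected dimensionality is $\widehat H={\rm rank}\,\widehat U$. The expected squared error is

$$
\langle\|Y-BKA^\top\|_{\rm Fro}^2\rangle=\|Y\|_{\rm Fro}^2-2\,{\rm tr}(Y^\top\widehat U)+\langle{\rm tr}(K^\top RKS)\rangle. \tag{4}
$$

We call $r$ a **stationary solution** if $r_A$ and $r_B$ are each optimal given the other factors, and the derivative of $F$ in the matrix $T$ of (C) vanishes at $T=I$. No optimality is required of the law of $\theta$. We call $r$ a **global solution** if it minimizes $F$.

We say that $\sigma^2$ is **learned** if also $\partial F/\partial\sigma^2=0$, that is,

$$
LM\sigma^2=\langle\|Y-BKA^\top\|_{\rm Fro}^2\rangle. \tag{5}
$$

A global solution with learned $\sigma^2$ minimizes $F$ jointly in $(r,\sigma^2)$.

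Rescaling $Y$ and $B$ reduces any given $\sigma$ to $1$, and we use this freely in proofs. With $\sigma=1$, stationarity reads

$$
\widehat A=Y^\top\widehat B\widehat K\Sigma_A,\qquad \Sigma_A^{-1}=\langle K^\top RK\rangle+C_A^{-1}, \tag{6}
$$

$$
\widehat B=Y\widehat A\widehat K^\top\Sigma_B,\qquad \Sigma_B^{-1}=\langle KSK^\top\rangle+C_B^{-1}, \tag{7}
$$

$$
R'S+P'Q=\widehat K^\top\widehat B^\top Y\widehat A, \tag{8}
$$

where $R'=\langle\widehat W^\top G^\top RG\widehat W\rangle$ and $P'=\langle\widehat W^\top P\widehat W\rangle$. To obtain (8), note that $W-\widehat W$ has conditional mean zero. The part of $2F$ that depends on $T$ is therefore

$$
{\rm tr}(T^\top R'TS)+{\rm tr}(T^\top P'TQ)-2\,{\rm tr}(T^\top\widehat K^\top\widehat B^\top Y\widehat A).
$$

### 2.3. The Empirical Bayesian Benchmark

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of $Y$, and let $y_h=\gamma_h^2/\sigma^2$. For $z>0$, define

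$$
g(z)=\frac{(L+z)(M+z)}{z},\qquad
\Delta(z)=L\log\Big(1+\frac zL\Big)+M\log\Big(1+\frac zM\Big)-z.
$$

The function $g$ decreases to its minimum $(\sqrt L+\sqrt M)^2$ at $z=\sqrt{LM}$, and then increases. For $y\ge(\sqrt L+\sqrt M)^2$, the roots of $g(z)=y$ are

$$
z^\pm(y)=\tfrac12\Big(y-L-M\pm\sqrt{(y-L-M)^2-4LM}\Big).
$$

The function $\Delta$ is strictly concave, with $\Delta(0)=0$, $\Delta'(0)=1$ and $\Delta(\infty)=-\infty$. It has one positive zero $\underline z$. Set

$$
\underline\gamma^{\rm EVB}=\sigma\sqrt{g(\underline z)}.
$$

**Proposition 1** (Nakajima et al., 2011; 2013; 2015). *Apart from ties, the global solution of full-rank two-factor EVB-PCA keeps exactly the components with $\gamma_h>\underline\gamma^{\rm EVB}$, and gives them the weights $\sigma^2z^+(y_h)/\gamma_h$.*

We use Proposition 1 only for comparison. We will need the elementary estimate

$$
\underline\gamma^{\rm EVB}>\sigma\Big(\sqrt L+\sqrt M+\tfrac19\sqrt{\min(L,M)}\Big). \tag{9}
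$$

Indeed, the inequality $\log(1+x)>2x/(2+x)$ for $x>0$ gives

$$
\Delta(z)>\frac{z(4LM-z^2)}{(2L+z)(2M+z)}.
$$

Hence $\underline z>2\sqrt{LM}$ and $g(\underline z)>(\sqrt L+\sqrt M)^2+\sqrt{LM}/2$. Since $4/9+1/81<1/2$, (9) follows.

## 3. Behavior of Stationary Solutions

### 3.1. A Threshold Independent of the Priors

The matrices in (6)–(8) need not commute, so the equations cannot be separated into scalar problems as in the two-factor model. We extract instead one matrix inequality from which all the priors have disappeared.

**Lemma 1.** *With $\sigma=1$, every stationary solution satisfies*

$$
\widehat K^\top R\widehat K\preceq\Sigma_A^{-1}-MS^{-1}. \tag{10}
$$

*Proof.* By (6), the right side of (8) equals $\Sigma_A^{-1}\widehat A^\top\widehat A=\Sigma_A^{-1}S-MI$. Thus

$$
DS=P'Q,\qquad\text{where } D=\Sigma_A^{-1}-MS^{-1}-R'.
$$

The matrix $P'Q$ is similar to $Q^{1/2}P'Q^{1/2}\succeq0$, so its eigenvalues are nonnegative. The matrix $DS$ is similar to the symmetric matrix $S^{1/2}DS^{1/2}$. Hence $D\succeq0$. Finally, $\widehat K=\langle G\widehat W\rangle$, so Jensen's inequality gives $R'\succeq\widehat K^\top R\widehat K$. ∎

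**Theorem 1.** *For the model (1)–(2) under (C), consider any stationary solution. There is an SVD $Y=\sum_h\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top$ such that*

$$
\widehat U=\sum_h\widehat\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad\widehat\gamma_h\ge0.
$$

*If $\widehat\gamma_h>0$, then $z_h=\gamma_h\widehat\gamma_h/\sigma^2$ is positive and $g(z_h)\le y_h$. Equivalently,*

$$
\gamma_h\ge\sigma(\sqrt L+\sqrt M)\qquad\text{and}\qquad
\frac{\sigma^2z^-(y_h)}{\gamma_h}\le\widehat\gamma_h\le\frac{\sigma^2z^+(y_h)}{\gamma_h}. \tag{11}
$$

*Proof.* Take $\sigma=1$. Equations (6) and (7) give

$$
Y^\top\widehat U=\widehat A\Sigma_A^{-1}\widehat A^\top,\qquad
\widehat UY^\top=\widehat B\Sigma_B^{-1}\widehat B^\top. \tag{12}
$$

Both matrices are symmetric and positive semidefinite. Therefore

$$
(Y^\top Y)(Y^\top\widehat U)=Y^\top(Y\widehat U^\top)Y=(Y^\top\widehat U)(Y^\top Y).
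$$

Choose common orthonormal eigenvectors $\boldsymbol\omega_{a_h}$ of $Y^\top Y$ and $Y^\top\widehat U$, with eigenvalues $\gamma_h^2$ and $z_h\ge0$. For $\gamma_h>0$, put $\boldsymbol\omega_{b_h}=Y\boldsymbol\omega_{a_h}/\gamma_h$. By (6) and (7), $\widehat U$ vanishes on the kernel of $Y$, and its range lies in the range of $Y$. Hence $\widehat U\boldsymbol\omega_{a_h}=(z_h/\gamma_h)\boldsymbol\omega_{b_h}$ for $\gamma_h>0$, which proves the SVD form.

Now fix $h$ with $z=z_h>0$, write $\gamma=\gamma_h$, and test (10) on $\boldsymbol x=\boldsymbol x_h=\widehat A^\top\boldsymbol\omega_{a_h}$. The first identity in (12) gives

$$
\boldsymbol x^\top\Sigma_A^{-1}\boldsymbol x=z,\qquad S\Sigma_A^{-1}\boldsymbol x=(M+z)\boldsymbol x.
$$

Consequently,

$$
\boldsymbol x^\top(\Sigma_A^{-1}-MS^{-1})\boldsymbol x=\frac{z^2}{M+z}. \tag{13}
$$

By (7), $\widehat B^\top\boldsymbol\omega_{b_h}=\gamma\Sigma_B\widehat K\boldsymbol x$. The second identity in (12) then gives $z=\gamma^2\boldsymbol x^\top\widehat K^\top\Sigma_B\widehat K\boldsymbol x$. Also, $\widehat B\widehat K\boldsymbol x=\widehat U\boldsymbol\omega_{a_h}$ has norm $z/\gamma$. Thus

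$$
\boldsymbol x^\top\widehat K^\top R\widehat K\boldsymbol x=\frac{z(L+z)}{\gamma^2}. \tag{14}
$$

By Lemma 1, (14) is at most (13). This is the inequality $g(z)\le\gamma^2$. ∎

We call a component *active* if $\widehat\gamma_h>0$. The upper bound in (11) is the EVB weight formula. The next result shows that the region (11) cannot be made smaller.

**Proposition 2.** *Let $\gamma$ be a singular value of $Y$, and let $z>0$ satisfy $g(z)<\gamma^2/\sigma^2$. Then some three-factor model with Gaussian priors has a stationary solution that gives this component the weight $\sigma^2z/\gamma$.*

*Proof.* Take $\sigma=1$, all hidden widths equal to one, and $G=1$. With $\boldsymbol\omega_a,\boldsymbol\omega_b$ the singular vectors, put

$$
\widehat A=\sqrt z\,\boldsymbol\omega_a,\quad\widehat B=\sqrt z\,\boldsymbol\omega_b,\quad\Sigma_A=\Sigma_B=1,\quad r_I=\mathcal N\big(1/\gamma,\ 1/(\gamma^2z)\big).
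$$

Choose

$$
C_A^{-1}=1-\frac{(1+z)(L+z)}{\gamma^2z},\quad
C_B^{-1}=1-\frac{(1+z)(M+z)}{\gamma^2z},\quad
PQ=\gamma^2z-(L+z)(M+z).
$$

All three are positive, because $g(z)<\gamma^2$ and $L,M\ge1$. Substitution verifies (6)–(8). Moreover, $r_I$ has the optimal precision $RS+PQ$, so this is a fixed point of the full VB iteration. ∎

### 3.2. Learned Noise Variance

Theorem 1 would say little if a stationary solution could fit the noise by making $\sigma$ small. To exclude this, we bound the terms of the free energy.

**Lemma 2.** *Every stationary solution satisfies*

$$
\frac{\langle\|Y-BKA^\top\|_{\rm Fro}^2\rangle}{\sigma^2}\ge\sum_hy_h+\sum_{h\ \rm active}\Big(\frac{z_hg(z_h)}{y_h}-2z_h\Big), \tag{15}
$$

$$
2{\rm KL}_A+2{\rm KL}_B\ge\sum_{h\ \rm active}\big(\Delta(z_h)+z_h\big). \tag{16}
$$

*Proof.* Take $\sigma=1$. By (12), the vectors $\Sigma_A^{-1/2}\boldsymbol x_h/\sqrt{z_h}$ for active $h$ are orthonormal. Hence $\Sigma_A\succeq\sum_{h\ \rm active}\boldsymbol x_h\boldsymbol x_h^\top/z_h$, and

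$$
S\succeq\sum_{h\ \rm active}(1+M/z_h)\,\boldsymbol x_h\boldsymbol x_h^\top.
$$

By Jensen's inequality, the last term in (4) is at least ${\rm tr}(\widehat K^\top R\widehat KS)$. Applying (14) proves (15).

Next, the inequality ${\rm tr}\,X\ge H_1+\log\det X$ for positive definite $X$ gives

$$
2{\rm KL}_A={\rm tr}(C_A^{-1}S)-M\log\det(C_A^{-1}\Sigma_A)-MH_1\ge M\log\det(\Sigma_A^{-1}S/M).
$$

By (12), the nonzero eigenvalues of $\Sigma_A^{-1}\widehat A^\top\widehat A$ are the active $z_h$. The right side therefore equals $\sum_hM\log(1+z_h/M)$. Adding the corresponding bound for $B$ proves (16). ∎

The conclusions of Theorem 1 and Lemma 2 are symmetric in $L$ and $M$, so we now assume $L\le M$. Put

$$
y_\pm=(\sqrt M\pm\sqrt L)^2,\qquad q(y)=\sqrt{\max\{(y_+-y)(y-y_-),0\}}.
$$

The Marchenko–Pastur law has density $q(y)/(2\pi Ly)$ and mean $M$.

**Theorem 2.** *Fix any $\sigma_*>0$. Let $\delta$ be the Kolmogorov distance between the empirical distribution of $\{\gamma_h^2/\sigma_*^2\}_{h=1}^L$ and the Marchenko–Pastur law. For the model (1)–(2) under (C), every stationary solution with learned $\sigma^2$ satisfies*

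$$
\sigma^2\ge\sigma_*^2\Big(1-\sqrt{6\delta(L+M)/L}\Big).
$$

*Proof.* The function $y\mapsto y+zg(z)/y$ is increasing for $y\ge g(z)$, since $g(z)>z$. By Theorem 1, each active component therefore contributes at least $g(z_h)-z_h\ge L+M$ to the right side of (15). Together with (5), this gives

$$
\sum_{h\ \rm inactive}(L+M-y_h)\ge L^2.
$$

Let $f(y)=(L+M-y)\mathbf 1\{y<y_+\}$. All components with $y_h<y_+$ are inactive, and any other inactive component contributes a negative term. Hence

$$
\frac1L\sum_{h=1}^Lf(y_h)\ge L. \tag{17}
$$

We may suppose that $\rho=\sigma^2/\sigma_*^2<1$. The total variation of $f$ on $[0,\infty)$ is $L+M+4\sqrt{LM}\le3(L+M)$. Integration by parts in (17) gives

$$
L\le\int_{y_-}^{y_+}(L+M-y)\frac{q(\rho y)}{2\pi Ly}\,dy+3\delta(L+M). \tag{18}
$$

On $(y_-,y_+)$, the ratio $q(\rho y)/q(y)$ is nondecreasing, because its square is a product of two nonnegative nondecreasing functions:

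$$
\frac{q(\rho y)^2}{q(y)^2}=\frac{y_+-\rho y}{y_+-y}\cdot\frac{\max(\rho y-y_-,0)}{y-y_-}.
$$

Let $\eta$ be the value of the ratio at $y=L+M$, where $L+M-y$ changes sign from positive to negative. The integral in (18) is then at most

$$
\eta\int_{y_-}^{y_+}(L+M-y)\frac{q(y)}{2\pi Ly}\,dy=\eta L.
$$

Finally,

$$
\eta^2=\max\Big\{1-\frac{(1-\rho)^2(L+M)^2}{4LM},\,0\Big\}\le1-(1-\rho)^2,
$$

so $1-\eta\ge(1-\rho)^2/2$. Substituting into (18) yields $(1-\rho)^2\le6\delta(L+M)/L$. ∎

## 4. Behavior of Global Solutions

The largest noise singular value fluctuates around $\sigma(\sqrt L+\sqrt M)$. To reject all the noise with high probability, a threshold needs a margin above this edge. Global solutions have such a margin.

### 4.1. The EVB Threshold Is a Universal Lower Bound

**Theorem 3.** *For the model (1)–(2) under (C), every active component of every global solution satisfies $\gamma_h\ge\underline\gamma^{\rm EVB}$.*

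The proof shrinks one component continuously to zero, re-optimizing the posterior along the way. Each intermediate posterior turns out to be stationary for some *other* data matrix. Theorem 1 therefore controls the slope of the free energy along the whole path.

Take $\sigma=1$ and fix a global solution. Keep the joint law of $(W-\widehat W(\theta),\theta)$ fixed, and let the conditional mean $X$ of $W$ range over the finite-dimensional space

$$
\mathcal X=\{\widehat W(\cdot)T:\ T\in\mathbb R^{H_1\times H_1}\},
$$

where functions that agree almost surely are identified. By (C), each $\xi=(\widehat A,\widehat B,\Sigma_A,\Sigma_B,X)$ describes an admissible posterior, with mean product $U(\xi)=\widehat B\langle GX\rangle\widehat A^\top$. Up to an additive constant,

$$
2F=\Psi(\xi)-2\,{\rm tr}(Y^\top U(\xi)),
$$

$$
\Psi(\xi)=\langle{\rm tr}(K^\top RKS)\rangle+2{\rm KL}_A+2{\rm KL}_B+\langle{\rm tr}(X^\top PXQ)\rangle.
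$$

The function $\Psi$ is smooth and does not involve $Y$. Its sublevel sets are compact: the first term is nonnegative, the KL terms are coercive in the Gaussian parameters, and the last term is positive definite on $\mathcal X$.

**Lemma 3.** *If $\xi$ minimizes $\Psi$ subject to $U(\xi)=U$, where $U\ne0$, then there is a matrix $Y'$ such that $\xi$ is a critical point of $\Psi-2\,{\rm tr}(Y'^\top U(\cdot))$. In particular, $\xi$ is a stationary solution for the data $Y'$.*

*Proof.* Let $U=V_b\Lambda V_a^\top$ be a compact SVD, with $\Lambda$ invertible. Replacing $\widehat A$ by $V_aV_a^\top\widehat A$ preserves $U(\xi)$ and decreases $\widehat A^\top\widehat A$ in the semidefinite order. It strictly lowers $\Psi$ unless $\widehat A$ is unchanged. Thus $\widehat A=V_aA_0$, and likewise $\widehat B=V_bB_0$.

Among parameters of this form, the constraint is $B_0\langle GX\rangle A_0^\top=\Lambda$. Its differential is onto, since the variation $B_0\mapsto(I+\epsilon J)B_0$ produces $J\Lambda$ for any $J$. Hence there is a Lagrange multiplier $2Y_0$. Put $Y'=V_bY_0V_a^\top$.

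The remaining variations change $\widehat A$ orthogonally to $V_a$, or $\widehat B$ orthogonally to $V_b$. To first order they leave $\widehat A^\top\widehat A$, $\widehat B^\top\widehat B$ and ${\rm tr}(Y'^\top U(\xi))$ unchanged. Since $\Psi$ depends on $\widehat A$ and $\widehat B$ only through these Gram matrices, $\xi$ is a critical point. The space $\mathcal X$ is closed under right multiplication, so (6)–(8) hold with data $Y'$. ∎

*Proof of Theorem 3.* For a weight $\widehat\gamma=s>0$, the inequality of Theorem 1 reads

$$
\frac{(L/\gamma+s)(M/\gamma+s)}{\gamma s}\le1.
$$

The left side is strictly decreasing in $\gamma$. So the inequality is equivalent to $\gamma\ge\Gamma(s)$, where the curve $\Gamma$ is parametrized by

$$
s=z/\sqrt{g(z)},\qquad\Gamma(s)=\sqrt{g(z)},\qquad z>0.
$$

Here $s$ increases from $0$ to $\infty$ with $z$. Differentiation gives

$$
2\Gamma\,ds=\Big(1+\frac L{L+z}+\frac M{M+z}\Big)dz,
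$$

and hence

$$
\int_0^s2\Gamma(t)\,dt=\Delta(z)+2s\Gamma(s). \tag{19}
$$

Let $(\gamma,\boldsymbol\omega_b,\boldsymbol\omega_a)$ be an active component of the global solution, with weight $u>0$. For $0\le s\le u$, define

$$
U_s=\widehat U-(u-s)\boldsymbol\omega_b\boldsymbol\omega_a^\top,\qquad
\psi(s)=\min\{\Psi(\xi):U(\xi)=U_s\}.
$$

The constraint is feasible, by rescaling $\widehat B$ along $\boldsymbol\omega_b$. Compactness of the sublevel sets shows that the minimum is attained and that $\psi$ is lower semicontinuous.

Fix $s>0$, a minimizer $\xi$, and the matrix $Y'$ of Lemma 3. By Theorem 1, $Y'$ and $U_s$ have a common SVD in which every component of weight $s$ has data singular value at least $\Gamma(s)$. The vectors $\boldsymbol\omega_a$ and $\boldsymbol\omega_b$ are combinations of those components with the same coefficients. Therefore $\boldsymbol\omega_b^\top Y'\boldsymbol\omega_a\ge\Gamma(s)$.

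In $\xi$, replace $\widehat B$ by $(I-(t/s)\boldsymbol\omega_b\boldsymbol\omega_b^\top)\widehat B$. This changes $U_s$ into $U_{s-t}$. Since $\xi$ is a critical point for $Y'$,

$$
\psi(s-t)\le\psi(s)-2t\,\Gamma(s)+o(t)\qquad(t\downarrow0). \tag{20}
$$

For $\epsilon>0$, the lower semicontinuous function $\psi(s)-\int_0^s2\Gamma+\epsilon s$ attains its minimum on $[0,u]$. By (20), no $s>0$ is a minimizer. Letting $\epsilon\downarrow0$ gives

$$
\psi(u)-\psi(0)\ge\int_0^u2\Gamma(t)\,dt.
$$

On the other hand, global optimality gives $\psi(u)-2\gamma u\le\psi(0)$. Thus $v(s)=\int_0^s2(\Gamma(t)-\gamma)\,dt$ satisfies $v(u)\le0$.

Since $v(0)=0$ and $v(s)\to\infty$, the minimum of $v$ on $[0,\infty)$ is attained at some $s>0$ with $v(s)\le0$. At this point $\Gamma(s)=\gamma$, and (19) gives $\Delta(z)=v(s)\le0$. Hence $z\ge\underline z>\sqrt{LM}$, and $\gamma^2=g(z)\ge g(\underline z)$. ∎

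### 4.2. Dimensionality Recovery

We now assume that

$$
Y=U^*+\mathcal E,\qquad{\rm rank}\,U^*=H^*,
$$

where $U^*$ is deterministic and $\mathcal E$ has independent $\mathcal N(0,\sigma_*^2)$ entries. The *proportional limit* means $L,M\to\infty$ with $L\le M$, $L/M\to\alpha\in(0,1]$, and $\sigma_*$ fixed. We use three published facts.

1. For $t\ge0$, $\Pr\{\|\mathcal E\|\ge\sigma_*(\sqrt L+\sqrt M+t)\}\le e^{-t^2/2}$ (Davidson & Szarek, 2001).
2. In the proportional limit, the distance $\delta$ of Theorem 2, computed for $\mathcal E$, tends to zero in probability (Marchenko & Pastur, 1967).
3. Suppose that $H^*$ is fixed and that the singular values of $U^*$ satisfy $\gamma_h^{*2}/(M\sigma_*^2)\to\tau_h\in(0,\infty)$. In the proportional limit, $\gamma_h^2/(M\sigma_*^2)$ tends in probability to $(1+\tau_h)(\alpha+\tau_h)/\tau_h$ if $\tau_h>\sqrt\alpha$, and to $(1+\sqrt\alpha)^2$ otherwise (Benaych-Georges & Nadakuditi, 2012).

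**Corollary 1.** *The following hold simultaneously for all models (1)–(2) and all families satisfying (C).*

*(a) If $\sigma\ge\sigma_*$, then with probability at least $1-e^{-\min(L,M)/162}$, every global solution has $\widehat H\le H^*$.*

*(b) Suppose that $\sigma^2$ is learned and $H^*=o(L)$. In the proportional limit, with probability tending to one, every global solution has $\widehat H\le H^*$. Moreover, the supremum of $\widehat H/L$ over all stationary solutions tends to zero in probability.*

*Proof.* Weyl's inequality gives $\gamma_{H^*+1}\le\|\mathcal E\|$. Part (a) follows from Theorem 3, (9) and Fact 1.

For (b), singular value interlacing shows that adding $U^*$ changes $\delta$ by at most $H^*/L$. By Fact 2 and Theorem 2, all stationary solutions satisfy $\sigma\ge\sigma_*(1-o_P(1))$, with an error that depends only on $Y$. The margin in (9) then gives the first claim. For the second, Theorem 1 bounds $\widehat H/L$ by $\delta$ plus the Marchenko–Pastur mass above $(1-o_P(1))y_+$. ∎

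Keeping the true components requires an assumption on the inner part, since our class includes $G=0$. For standard networks of fixed size, the bound of Theorem 3 is attained asymptotically. Let $\underline\tau=\lim\underline z/M$, which is the positive root of

$$
\log(1+\tau)+\alpha\log(1+\tau/\alpha)=\tau.
$$

**Theorem 4.** *Consider a product of $N\ge3$ factors with centered isotropic Gaussian priors and a layer-wise independent posterior. Fix $N$, the prior variances, the rank $H^*\ge1$, and the hidden widths, all of which are at least $H^*$. Assume the setting of Fact 3, and let $\sigma^2$ be either equal to $\sigma_*^2$ or learned. With probability tending to one, every global solution satisfies*

$$
\widehat H=H^*\quad\text{if }\tau_{H^*}>\underline\tau,\qquad\qquad
\widehat H<H^*\quad\text{if }\tau_{H^*}<\underline\tau.
$$

*Proof.* All statements below hold with probability tending to one. If $\tau_{H^*}<\underline\tau$, then Fact 3 and the bound $\sigma\ge\sigma_*(1-o_P(1))$ give $\gamma_{H^*}<\underline\gamma^{\rm EVB}$, and Theorem 3 applies.

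Suppose that $\tau_{H^*}>\underline\tau$, and put

$$
\Phi=2F-LM\log(2\pi\sigma^2)-\|Y\|_{\rm Fro}^2/\sigma^2.
$$

*Lower bound.* By Lemma 2 and ${\rm KL}_I\ge0$, $\Phi$ is at least the sum over active components of $zg(z)/y-z+\Delta(z)$, evaluated at $(y_h,z_h)$. The derivative of this expression in $z$ is

$$
(L+M+2z)\Big(\frac1y-\frac1{g(z)}\Big),
$$

which is nonpositive on $[z^-(y),z^+(y)]$. Hence every stationary solution satisfies

$$
\Phi\ge\sum_{h\ \rm active}\Delta(z^+(y_h)). \tag{21}
$$

*Upper bound.* Let $\sigma$ lie in a sufficiently small fixed neighborhood of $\sigma_*$. By Fact 3, the numbers $\zeta_h=z^+(y_h)$ for $h\le H^*$ are $O(M)$, and $\Delta(\zeta_h)\le-cM$ for a constant $c>0$.

Write $C_A=c_A^2I$ and $C_B=c_B^2I$. Give the columns of $A$ independent Gaussian posteriors. For $h\le H^*$, use the mean $c_A\sqrt{M\zeta_h/(M+\zeta_h)}\,\boldsymbol\omega_{a_h}$ and the entry-wise variance $c_A^2M/(M+\zeta_h)$. Leave the other columns at their prior. Treat $B$ in the same way, with $L$ in place of $M$. Then

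$$
S=Mc_A^2I,\qquad R=Lc_B^2I,\qquad 2{\rm KL}_A+2{\rm KL}_B=\sum_{h\le H^*}\big(\Delta(\zeta_h)+\zeta_h\big).
$$

Completing the square in (4) gives

$$
\Phi=\sum_{h\le H^*}\Delta(\zeta_h)+\frac{LMc_A^2c_B^2}{\sigma^2}\langle\|K-K_0\|_{\rm Fro}^2\rangle+2{\rm KL}_I,
$$

where $K_0$ is rectangular diagonal, with the $H^*$ nonzero entries $\sigma\sqrt{\zeta_h/(LM)}/(c_Ac_B)$.

Factor $K_0$ into bounded diagonal inner matrices. Use these as posterior means, and give each inner weight an independent Gaussian posterior of variance $M^{-2}$. Then $\langle\|K-K_0\|_{\rm Fro}^2\rangle=O(M^{-2})$ and ${\rm KL}_I=O(\log M)$. Uniformly over the neighborhood,

$$
\inf_r\Phi\le\sum_{h\le H^*}\Delta(\zeta_h)+O(\log M). \tag{22}
$$

*Noise variance.* Suppose that $\sigma^2$ is learned. Using (22) at $\sigma_*$, the global solution satisfies

$$
2F\le LM\big(\log(2\pi\sigma_*^2)+1+o_P(1)\big).
$$

Since $\widehat U$ has bounded rank and $\gamma_1^2=O_P(M)$, we also have $\|Y-\widehat U\|_{\rm Fro}^2\ge LM\sigma_*^2(1-o_P(1))$. By (3), the ratio $\rho=\sigma^2/\sigma_*^2$ satisfies

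$$
\log\rho+\frac{1-o_P(1)}{\rho}\le1+o_P(1).
$$

Thus $\rho\to1$ in probability, and (22) applies at the learned value.

*Comparison.* By Theorem 3, (9) and Fact 1, no component with $h>H^*$ is active. If some component with $h\le H^*$ were inactive, the lower bound (21) would exceed the upper bound (22) by at least $cM-O(\log M)$. This is impossible, so $\widehat H=H^*$. ∎

## 5. Discussion

### 5.1. Comparison with Earlier Work

The functions $z^\pm$ and $\Delta$, and the EVB threshold, come from the two-factor theory of Nakajima et al. (2011; 2013; 2015). The last of these papers proves rank recovery for the global EVB solution with learned noise variance. It also notes that the local EVB threshold is the Marchenko–Pastur edge, and relates it to the method of Hoyle (2008). Theorems 1 and 3 show that these formulas bound an entire class of models, and Theorem 2 controls the learned noise variance at every stationary point.

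Moving a linear transformation between the factors is a familiar device, used by Luttinen & Ilin (2010) to accelerate VB factor analysis. In particular, a point-estimated $W$ with a flat prior amounts to learning the prior covariance of $A$. What is new here is that a one-sided version of this identity holds for each component separately. It survives a proper prior on $W$, integration over $W$, and an arbitrary $G$.

For deep linear networks, Ziyin et al. (2022) and Ladewig et al. (2026) analyze point estimation with weight decay, where the transitions depend on the regularization strength. Farquhar et al. (2020) study the covariances that deep mean-field posteriors can express. Trippe & Turner (2018) report over-pruning in variational neural networks, and Coker et al. (2022) prove that mean-field networks with odd activations revert to the prior as the width grows. Theorems 1 and 3 give explicit pruning levels at every finite width, uniformly over the priors in our class.

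### 5.2. Regression and Mixtures

Consider linear regression with whitened inputs. Up to a constant, its squared loss is that of (1), where $M$ is the input dimension and $Y$ is the normalized input–output cross-moment matrix. Theorems 1 and 3 therefore apply.

Theorem 1 also applies to each cluster in a mixture of zero-mean models (1), when each latent vector has a posterior conditional on its cluster label. If the responsibilities of the cluster are $\pi_m$, then (6)–(8) hold with the columns of $Y$ and the rows of $\widehat A$ multiplied by $\sqrt{\pi_m}$. The only other change is that $M$ becomes $\sum_m\pi_m$ in the definition of $S$. The threshold for the weighted data is thus $\sigma(\sqrt L+\sqrt{\sum_m\pi_m})$.

### 5.3. Limits of the Results

Theorems 1–3 protect against overfitting only. A stationary solution may discard true components, and so may a global solution with an unsuitable inner prior. We do not give an efficient algorithm for the global solution.

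The proofs use a common posterior covariance for the rows of each outer factor. They do not cover missing entries, or non-whitened regression inputs with an isotropic prior.

## 6. Conclusion

Table 1 places our results alongside the two-factor methods.

*Table 1. Level below which all components are pruned, whatever the prior variances. The first three rows are earlier results.*

| Method | Guaranteed threshold | Position in the noise spectrum |
|---|---|---|
| Two factors, MAP | $0$ | no pruning guaranteed |
| Two factors, partially Bayesian or VB | $\sigma\sqrt{\max(L,M)}$ | inside |
| Two factors, global EVB | $\underline\gamma^{\rm EVB}$ | above the edge |
| Model (1)–(2), any stationary solution | $\sigma(\sqrt L+\sqrt M)$ | at the edge |
| Model (1)–(2), any global solution | $\underline\gamma^{\rm EVB}$ | above the edge |

For fully observed matrices, noise rejection by VB needs neither learned prior variances nor a solvable model. It is enough to integrate out the two outer Gaussian factors and to place one matrix-normal layer next to one of them. Extending this to incomplete observations and nonlinear decoders remains open.
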